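\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ezero}{\mathbf{E}_0}
\newcommand{\Ezerof}{\mathbf{E}_0^f}
\newcommand{\Qzero}{\mathbf{Q}_0}
\newcommand{\Pzero}{\mathbf{P}_0}
\newcommand{\LCP}{\mathrm{LCP}}
\newcommand{\OM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cl}{\operatorname{cl}}

\title[Local, Quantitative, and Oriented Matroid Forms of Stone's Conjecture]{Local, Quantitative, and Oriented Matroid Forms of Stone's Conjecture: Test Cubes, Solution Counts, and the Sharp Density \texorpdfstring{$2^{1-\lowercase{m}}$}{2\textasciicircum(1-m)}}
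\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stone conjectured in 1981 that fully semimonotone $\Qzero$-matrices have nonnegative principal minors. Cao proved this for order $n\le 6$, and Miri and Effati have since proved it for all $n$. Their theorem assumes that the feasible linear complementarity problems of the matrix are all solvable, and uniquely so for generic data.

We strengthen that theorem by means of an exact formula, valid for all semimonotone matrices. If a nonsingular principal submatrix $B$ of order $m\ge1$ has nonnegative proper principal minors, then an alternating sum of the numbers of solutions at $2^m$ explicit right-hand sides equals $1-\sgn\det B$. We prove: (i) for an arbitrary matrix $A$, unique solvability of the generic feasible problems near one vector $p\ge0$ forces $A_{\alpha\alpha}\in\Pzero$, where $\alpha$ is the zero set of $p$; (ii) a semimonotone matrix lies in $\Pzero\cap\Qzero$ as soon as its number of solutions at generic feasible vectors is constant modulo some $k\ge3$; (iii) if a fully semimonotone matrix has an inclusion-minimal negative principal minor of order $m$, then the feasible unsolvable vectors fill at least a fraction $2^{1-m}$ of an explicit small parallelepiped, and this is sharp for every $m\ge2$; and (iv) Stone's conjecture holds for oriented matroids, realizable or not.
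\end{abstract}

\maketitle

\section{Introduction}

Given $A\in\R^{n\times n}$ and $q\in\R^n$, a solution of the \emph{linear complementarity problem} $\LCP(q,A)$ is a pair $(z,w)$ with
\[
  w=Az+q,\qquad z\ge0,\qquad w\ge0,\qquad z^Tw=0 .
\]
The vector $q$ is \emph{feasible} if the first three conditions can be met. The feasible vectors form the cone $K$ generated by the columns of $[I,-A]$. We use the following classes from \cite{CPS2009}:
\begin{itemize}
  \item $\Pzero$, the matrices with no negative principal minor;
  \item $\Ezero$, the \emph{semimonotone} matrices, for which no nonzero $z\ge0$ has $(Az)_i<0$ at every $i\in\supp z$;
  \item $\Ezerof$, the \emph{fully semimonotone} matrices, all of whose principal pivot transforms are semimonotone;
  \item $\Qzero$, the matrices for which every feasible $q$ is solvable.
\end{itemize}
For $\beta\subseteq[n]=\{1,\dots,n\}$, put $\bar\beta=[n]\setminus\beta$ and
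\[
  L_\beta u=\sum_{j\notin\beta}u_je_j-\sum_{i\in\beta}u_iA_{\bullet i},\qquad
  C_\beta=L_\beta\R^n_+,\qquad
  \delta(\beta)=\sgn\det A_{\beta\beta},
\]
with $\delta(\emptyset)=1$. The \emph{complementary cone} $C_\beta$ is full-dimensional exactly when $\delta(\beta)\ne0$. In that case, exchanging $z_\beta$ with $w_\beta$ turns $\LCP(q,A)$ into the equivalent problem $\LCP(L_\beta^{-1}q,A^\beta)$, where $A^\beta$ is the \emph{principal pivot transform} (PPT).

Stone \cite{Stone1981} (see also \cite{CS1983}) proposed the following link between solvability and principal minors.

\medskip
\noindent\textbf{Stone's Conjecture (1981).} $\Ezerof\cap\Qzero\subseteq\Pzero$.
\medskip

Murthy and Parthasarathy \cite{MP1995} settled the orders $n\le4$, and Biswas and Murthy \cite{BM1997} announced the case $n=5$. Several subclasses were treated in \cite{MP1998,MND2001}. Cao \cite{Cao2026} reduced a smallest negative minor among the PPTs of a counterexample to a signed cycle. He showed that its order lies between $4$ and $n-3$, which proves the conjecture for $n\le6$. Miri and Effati \cite{ME2026} then proved the conjecture for all $n$. They show that the strongly degenerate complementary cones of dimension $n-1$ lie in the boundary of $K$, so that the degree of the problem is the same at all generic points of $K$.

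That argument uses the hypotheses throughout $K$, and it relies on paths in the interior of $K$. We show that a single minor is already controlled by the problems near a single point. We measure how often unique solvability must fail there when the minor is negative, and we remove the need for real coordinates.

\subsection{Main Results}

Call $q$ \emph{generic} (for $A$) if it lies in no proper subspace spanned by columns of $[I,-A]$. For generic $q$, let $\nu(q)$ be the number of solutions of $\LCP(q,A)$. This is also the number of cones $C_\beta$ that contain $q$.

Let $\alpha\ne\emptyset$ and $\delta(\alpha)\ne0$. For $u>0$ in $\R^n$, the \emph{test cube} of $(\alpha,u)$ consists of the $2^{|\alpha|}$ vectors
\[
  q_\sigma=\sum_{j\notin\alpha}u_je_j-\sum_{i\in\alpha}\sigma_iu_iA_{\bullet i},
  \qquad \sigma\in\{\pm1\}^\alpha .
\]
It is \emph{generic} if every $q_\sigma$ is generic, as happens for almost every $u$. For a function $f$ on the test cube, put
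\[
  \Delta f=\sum_{\sigma\in\{\pm1\}^\alpha}\Bigl(\prod_{i\in\alpha}\sigma_i\Bigr)f(q_\sigma).
\]
We write $\one_X$ for the indicator function of $X$. The \emph{zero set} of a vector $p$ is $\{i:p_i=0\}$. Our first result recovers the sign of a minor from numbers of solutions. It assumes neither $\Ezerof$ nor $\Qzero$.

\begin{theorem}[Counting Formula]\label{thm:count}
Let $A\in\Ezero$. Let $\alpha\ne\emptyset$ satisfy $\delta(\alpha)\ne0$ and $\delta(\beta)\ge0$ for all $\beta\subsetneq\alpha$, and let $p\ge0$ have zero set $\alpha$. If $u>0$ is close enough to $p$ and the test cube of $(\alpha,u)$ is generic, then
\begin{equation}\label{eq:count}
  \Delta\nu=1-\delta(\alpha)\qquad\text{and}\qquad\Delta\one_K=0 .
\end{equation}
\end{theorem}

The same computation shows that a weighted count of solutions can be locally constant only if the relevant weights are given by the signs of the minors.

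\begin{theorem}[Rigidity of Weighted Counts]\label{thm:rigid}
Let $A\in\R^{n\times n}$, let $p\ge0$ have zero set $\alpha$, and let $U$ be an open neighborhood of $p$. Assume that $\nu(q)=1$ for all generic $q>0$ in $U$, which is automatic if $A\in\Ezero$. Let $c$ and $c_\beta$, for $\delta(\beta)\ne0$, be elements of an abelian group such that
\[
  \sum_{\beta:\;q\in C_\beta}c_\beta=c\qquad\text{for all generic } q\in U\cap K .
\]
Then $c_\beta=\delta(\beta)\,c$ for every $\beta\subseteq\alpha$ with $\delta(\beta)\ne0$.
\end{theorem}

Equal weights give a form of Stone's conjecture with no global hypothesis.

\begin{theorem}[Local Form]\label{thm:local}
Let $A\in\R^{n\times n}$ and $p\in\R^n$, and suppose that $\nu(q)=1$ for all generic feasible $q$ near $p$.
\begin{enumerate}
  \item If $p\ge0$ has zero set $\alpha$, then $A_{\alpha\alpha}\in\Pzero$.
  \item If $(z,w)$ is any solution of $\LCP(p,A)$, then the nonzero minors $\det A_{\beta\beta}$ with $\supp z\subseteq\beta\subseteq[n]\setminus\supp w$ all have the same sign.
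\end{enumerate}
\end{theorem}

Here $(z,w)$ need not be isolated, and the solutions of the nearby problems need not be close to it. Next, the failure of unique solvability has a density bounded below in terms of the order of the minor alone.

\begin{theorem}[Sharp Density Bounds]\label{thm:density}
Let $A\in\Ezero\setminus\Pzero$, let $\alpha$ be inclusion-minimal with $\delta(\alpha)=-1$, and put $m=|\alpha|$. Let $p\ge0$ have zero set $\alpha$. For sufficiently small $\varepsilon>0$, let $q$ be uniformly distributed on the parallelepiped $p+L_\alpha(-\varepsilon,\varepsilon)^n$.
\begin{enumerate}
  \item With probability at least $2^{-m}$, $q$ is feasible and $\nu(q)\ne1$.
  \item If $A\in\Ezerof$, then with probability at least $2^{1-m}$, $q$ is feasible and unsolvable.
\end{enumerate}
For every $m\ge2$, equality holds in \textup{(1)} for some $A\in\Ezero\cap\Qzero$ and in \textup{(2)} for some $A\in\Ezerof$.
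\end{theorem}

Complementarity problems on oriented matroids were introduced by Todd \cite{Todd1984}; see also \cite{FT1992}. In that setting only signs are given, and a right-hand side is a single-element extension. Section~\ref{sec:om} states the definitions and replaces each test cube by $2^{|\alpha|}$ lexicographic \emph{test extensions}. There are at most $3^n$ of these in all.

\begin{theorem}[Oriented Matroid Form]\label{thm:om}
Let $\OM$ be a semimonotone oriented matroid of rank $n$ on $n$ complementary pairs, not necessarily realizable.
\begin{enumerate}
  \item If $\alpha\ne\emptyset$, $\delta(\alpha)\ne0$, and $\delta(\beta)\ge0$ for all $\beta\subsetneq\alpha$, then \eqref{eq:count} holds for the test extensions of $\alpha$.
  \item If, for some $k\ge3$, every feasible test extension has $\nu\equiv1\pmod k$, then $\OM$ is $\Pzero$.
\end{enumerate}
In particular, every fully semimonotone $\Qzero$ oriented matroid is $\Pzero$.
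\end{theorem}

\begin{corollary}[Global Characterizations]\label{cor:global}
Let $A\in\Ezero$. Then $A\in\Pzero$ if and only if, for each $\alpha\ne\emptyset$ with $\delta(\alpha)\ne0$, one has $\Delta\nu=0$ on all generic test cubes with $u$ close enough to $\sum_{j\notin\alpha}e_j$. Moreover, the following are equivalent:
\begin{enumerate}
  \item $A\in\Pzero\cap\Qzero$;
  \item for some $k\ge3$, $\nu$ is constant modulo $k$ on the generic feasible vectors;
  \item some subfamily of the complementary cones covers each generic feasible vector exactly once.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:count}; if $A\notin\Pzero$, take $\alpha$ minimal with $\delta(\alpha)=-1$. If (1) holds, then $\nu=1$ at generic feasible vectors by Proposition~\ref{prop:standard} below, which gives (2) and (3). For the converses, apply Theorem~\ref{thm:rigid} at $p=0$. Under (2), take $c=c_\beta=1$ in $\Z/k\Z$; the constant is $1$ because $\nu=1$ at positive vectors. Under (3), take $c=1$ and let $c_\beta\in\{0,1\}\subset\Z$ indicate the subfamily. In both cases $\delta(\beta)=-1$ is impossible, and every generic feasible vector is solvable. The solvable vectors form a closed set, so $A\in\Qzero$.
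\end{proof}

The theorem of Miri and Effati follows from Theorem~\ref{thm:local}(1) at $p=0$, and our proofs do not use it. The first assertion of Corollary~\ref{cor:global} replaces its two hypotheses by a condition that is necessary as well as sufficient.

Right-hand sides that are large outside the index set of a minor already appear in \cite{MP1995,Cao2026,ME2026}. The sum $\Delta$ is a finite version of Hadwiger's flag functionals \cite{Hadwiger1952}. The idea of discarding cones that contain a line is familiar from the theory of polyhedral valuations; see \cite{ABR2017}.

\section{Preliminaries and Admissible Base Points}

We begin with the known facts that we need.

\begin{proposition}[{see \cite{CPS2009}}]\label{prop:standard}
\leavevmode
\begin{enumerate}
  \item If $A\in\Ezero$, then every principal submatrix of $A$ is in $\Ezero$, and $z=0$ is the only solution for each $q>0$. There is also a nonzero $x\ge0$ with $Ax\ge0$.
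  \item $\Pzero\subseteq\Ezerof$, and every $A\in\Ezerof$ has $\nu(q)\le1$ for all generic $q$.
  \item If $\delta(\beta)\ne0$, then $\det(A^\beta)_{\gamma\gamma}=\det A_{\beta\triangle\gamma,\,\beta\triangle\gamma}/\det A_{\beta\beta}$.
\end{enumerate}
\end{proposition}

Degree theory enters only for problems on bounded boxes. The next lemma is standard, and its proof uses Robinson's normal map \cite{Robinson1992}. Let $B\in\R^{d\times d}$ and $a,l,h\in\R^d$ with $l<h$. The \emph{box problem} asks for $l\le y\le h$ such that $v=By+a$ satisfies
\[
  v_i\ge0\ \text{ if }y_i=l_i,\qquad v_i\le0\ \text{ if }y_i=h_i,\qquad
  v_i=0\ \text{ if }i\in\beta(y):=\{j:l_j<y_j<h_j\}.
\]
A solution is \emph{regular} if $v_i\ne0$ for all $i\notin\beta(y)$ and $\det B_{\beta(y)\beta(y)}\ne0$.

\begin{lemma}\label{lem:box}
The box problem has a solution. If all its solutions are regular, then
\[
  \sum_y\sgn\det B_{\beta(y)\beta(y)}=1,
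\]
where $y$ runs over the solutions.
\end{lemma}

\begin{proof}
Let $\Pi$ be the Euclidean projection onto the box, and put $\Phi(\xi)=B\Pi(\xi)+a+\xi-\Pi(\xi)$. The relations $y=\Pi(\xi)$ and $\xi=y-v$ match the zeros of $\Phi$ with the solutions. Since $\Phi(\xi)-\xi$ is bounded, $\Phi$ has Brouwer degree $1$ on large balls. Near the zero belonging to a regular solution, $\Phi$ is affine with determinant $\det B_{\beta(y)\beta(y)}$.
\end{proof}

Call a vector $p\ge0$ with zero set $\alpha\ne\emptyset$ \emph{admissible} if
\begin{itemize}
  \item[(A1)] every solution of $\LCP(p,A)$ with $z_\alpha=0$ has $z=0$, and
  \item[(A2)] $A_{\alpha\alpha}\in\Ezero$.
\end{itemize}

\begin{lemma}\label{lem:admissible}
Let $p\ge0$ have zero set $\alpha\ne\emptyset$. Then $p$ is admissible in each of the following cases:
\begin{enumerate}
  \item $A\in\Ezero$;
  \item $\nu(q)=1$ for all generic $q>0$ near $p$, and $p_{\bar\alpha}$ is generic for $A_{\bar\alpha\bar\alpha}$ \textup{(}a vacuous condition if $\alpha=[n]$\textup{)}.
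\end{enumerate}
\end{lemma}

\begin{proof}
If a solution has $z_\alpha=0$, then $z_{\bar\alpha}$ solves $\LCP(p_{\bar\alpha},A_{\bar\alpha\bar\alpha})$, and $p_{\bar\alpha}>0$. So (1) follows from Proposition~\ref{prop:standard}(1).

In case (2), no point near $p$ is interior both to $C_\emptyset$ and to a cone $C_\gamma$ with $\gamma\ne\emptyset$. We produce such points if (A1) or (A2) fails.

Suppose $(z,w)$ violates (A1), and let $\gamma=\supp z$. Genericity of $p_{\bar\alpha}$ gives $\delta(\gamma)\ne0$ and $w_j>0$ for $j\in\bar\alpha\setminus\gamma$. Hence $p+\eta\sum_{i\in\alpha}e_i$ is interior to $C_\gamma$ and to $C_\emptyset$ for every $\eta>0$.

Suppose (A2) fails. Choose a nonzero $z\ge0$ with minimal support $\gamma\subseteq\alpha$ such that $(Az)_\gamma<0$. Then $\delta(\gamma)\ne0$. Otherwise we could move $z_\gamma$ along a kernel vector of $A_{\gamma\gamma}$ until a coordinate vanishes, without changing $(Az)_\gamma$. Take $w$ to be zero on $\gamma$ and large and positive elsewhere. Then $q=w-Az$ is interior to $C_\gamma$ and to $C_\emptyset$. Both cones contain $p$, so $p+\eta q$ is interior to both for every $\eta>0$.
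\end{proof}

\section{Cancellation on Test Cubes and the Counting Formula}

In the next two lemmas, $p$ is admissible with zero set $\alpha$, and $\delta(\alpha)\ne0$. The sum $\Delta$ refers to a generic test cube of $(\alpha,u)$ with $u$ close enough to $p$. Note that every $q_\sigma$ tends to $p$ as $u\to p$.

\begin{lemma}[Cancellation Outside $\alpha$]\label{lem:cancel}
One has $\Delta\one_K=0$, and $\Delta\one_{C_\beta}=0$ whenever $\beta\not\subseteq\alpha$.
\end{lemma}

\begin{proof}
Let $C$ be one of these cones. If $p\notin C$, then $\one_C$ vanishes near $p$, and there is nothing to prove. So let $p\in C$. We claim that $p$ is a nonnegative combination of the generators of $C$ in which some $-A_{\bullet i}$ with $i\in\alpha$ has a positive coefficient.

For $C=C_\beta$, write $p=w-Az$ with $z,w\ge0$, $z_{\bar\beta}=0$, and $w_\beta=0$. If $z_\alpha=0$, then (A1) gives $w=p$, and $w_\beta=0$ forces $\beta\subseteq\alpha$. Thus $z_\alpha\ne0$, as claimed.

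For $C=K$, (A2) and Proposition~\ref{prop:standard}(1) give a nonzero $x\ge0$ supported in $\alpha$ with $(Ax)_\alpha\ge0$. Then $w=p+\eta Ax\ge0$ for small $\eta>0$, and $p=w-A(\eta x)$ is the required combination.

Near $p$, the polyhedron $C$ coincides with $p+T$, where $T$ is its tangent cone at $p$. By the claim, $T$ contains $\pm A_{\bullet i}$, so it is invariant under translation along $A_{\bullet i}$. Changing the sign of $\sigma_i$ moves $q_\sigma$ along $A_{\bullet i}$. The terms of $\Delta\one_C$ therefore cancel in pairs.
\end{proof}

\begin{lemma}[Signed Sum Inside $\alpha$]\label{lem:signed}
One has $\Delta\one_{C_\alpha}=1$ and
\begin{equation}\label{eq:signed}
  \sum_{\beta\subseteq\alpha}\delta(\beta)\,\Delta\one_{C_\beta}=0 .
\end{equation}
\end{lemma}

\begin{proof}
The first identity holds because $q_\sigma\in C_\alpha$ exactly when every $\sigma_i=1$.

Put $B=A_{\alpha\alpha}$ and $r=u_\alpha$, and let $\sigma r$ denote the entrywise product, so that $(q_\sigma)_\alpha=-B(\sigma r)$. These vectors are generic for $B$. Indeed, a proper subspace spanned by columns of $[I,-B]$ lifts to one spanned by columns of $[I,-A]$ on adding the $e_j$ with $j\notin\alpha$.

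For $\beta\subseteq\alpha$ and $\tau\in\{\pm1\}^{\alpha\setminus\beta}$, consider the linear system for $y\in\R^\alpha$
\begin{equation}\label{eq:system}
  v=By,\qquad v_i=0\quad(i\in\beta),\qquad y_j=-\tau_jr_j\quad(j\in\alpha\setminus\beta).
\end{equation}
If $\sigma$ extends $\tau$, the substitution $z=y+\sigma r$ turns \eqref{eq:system} into
\[
  v=Bz+(q_\sigma)_\alpha,\qquad v_\beta=0,\qquad z_{\alpha\setminus\beta}=0 .
\]
By genericity, there is no solution if $\delta(\beta)=0$. If $\delta(\beta)\ne0$, there is exactly one. It has $v_j\ne0$ for $j\in\alpha\setminus\beta$. Since $\sigma_\beta$ is arbitrary, it also has $|y_i|\ne r_i$ for $i\in\beta$.

Let $\delta(\beta)\ne0$. As $L_\beta^{-1}p=p$, the coordinates of $L_\beta^{-1}q_\sigma$ outside $\alpha$ are positive. Hence $q_\sigma\in C_\beta$ exactly when $y_i>-\sigma_ir_i$ on $\beta$ and $v_j>0$ on $\alpha\setminus\beta$. Write $[\,\cdot\,]$ for the truth value of a condition. Summing over $\sigma_\beta$ first gives
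\[
  \Delta\one_{C_\beta}=\sum_\tau\ \prod_{i\in\beta}\bigl[\,|y_i|<r_i\,\bigr]\prod_{j\in\alpha\setminus\beta}\tau_j\,[v_j>0].
\]
Now substitute $\tau_j[v_j>0]=[\tau_jv_j>0]-[\tau_j=-1]$ and expand. Let $\alpha\setminus\gamma$ be the set of indices at which the second term is chosen. The left side of \eqref{eq:signed} becomes
\[
  \sum_{\gamma\subseteq\alpha}(-1)^{|\alpha\setminus\gamma|}D_\gamma ,
\]
where $D_\gamma$ is the sum of $\delta(\beta)$ over all pairs $(\beta,\tau)$ with $\beta\subseteq\gamma$, $\delta(\beta)\ne0$, and
\[
  |y_i|<r_i\ \text{ on }\beta,\qquad \tau_jv_j>0\ \text{ on }\gamma\setminus\beta,\qquad y_j=r_j\ \text{ on }\alpha\setminus\gamma .
\]
Clearly $D_\emptyset=1$. For $\gamma\ne\emptyset$, consider the box problem with matrix $B_{\gamma\gamma}$, vector $B_{\gamma,\alpha\setminus\gamma}\,r_{\alpha\setminus\gamma}$, and bounds $\pm r_\gamma$. Each of its solutions, extended by $y_j=r_j$ outside $\gamma$, solves a system \eqref{eq:system} and is therefore regular. These solutions correspond exactly to the pairs counted by $D_\gamma$, so $D_\gamma=1$ by Lemma~\ref{lem:box}. Since $\alpha\ne\emptyset$, the alternating sum of the $D_\gamma$ is zero.
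\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
By Lemma~\ref{lem:admissible}(1), $p$ is admissible. Lemma~\ref{lem:cancel} gives $\Delta\one_K=0$. At generic vectors, $\nu$ is the sum of the $\one_{C_\beta}$ with $\delta(\beta)\ne0$. Applying Lemma~\ref{lem:cancel} and subtracting \eqref{eq:signed}, we obtain
\[
  \Delta\nu=\sum_{\beta\subseteq\alpha,\ \delta(\beta)\ne0}\bigl(1-\delta(\beta)\bigr)\Delta\one_{C_\beta}=1-\delta(\alpha). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
An infeasible vector lies in no complementary cone. So $\sum_\gamma c_\gamma\one_{C_\gamma}=c\,\one_K$ at all generic points of $U$, where the sum is over the $\gamma$ with $\delta(\gamma)\ne0$.

We use induction on $|\beta|$. A generic $q>0$ in $U$ lies in $C_\emptyset$ only, so $c_\emptyset=c$. Now let $\emptyset\ne\beta\subseteq\alpha$ and $\delta(\beta)\ne0$. Perturb $p$ to a vector $p'\ge0$ in $U$ with zero set $\beta$, such that $p'_{\bar\beta}$ is generic for $A_{\bar\beta\bar\beta}$. By Lemma~\ref{lem:admissible}(2), $p'$ is admissible. Choose a generic test cube for $\beta$ close to $p'$ and inside $U$. Lemmas~\ref{lem:cancel} and~\ref{lem:signed} give
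\[
  0=\sum_{\gamma\subseteq\beta}c_\gamma\,\Delta\one_{C_\gamma}
   =\sum_{\gamma\subseteq\beta}\bigl(c_\gamma-\delta(\gamma)c\bigr)\Delta\one_{C_\gamma}
   =c_\beta-\delta(\beta)c,
\]
where the last step uses the induction hypothesis.
\end{proof}

\section{The Local Form and the Sharp Density Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Part (1) is Theorem~\ref{thm:rigid} with $c=c_\beta=1$ in $\Z$.

For (2), suppose that some $\beta_0$ in the stated range has $\delta(\beta_0)\ne0$. Pivoting on $\beta_0$ preserves feasibility, genericity, and the number of solutions. It takes $p$ to a nonnegative vector with zero set $\alpha=\{i:z_i=w_i=0\}$. By (1), $(A^{\beta_0})_{\alpha\alpha}\in\Pzero$. Every $\beta$ in the range equals $\beta_0\triangle\gamma$ for some $\gamma\subseteq\alpha$, so Proposition~\ref{prop:standard}(3) gives $\delta(\beta)\delta(\beta_0)\ge0$.
\end{proof}

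\begin{proof}[Proof of Theorem~\ref{thm:density}]
We prove the bounds and then give the extremal matrices.

\medskip
\noindent\textbf{Part 1: the bounds.}
Let $u$ be the entrywise absolute value of $L_\alpha^{-1}q$. Conditionally on $u$, the vector $q$ is uniform on the test cube of $(\alpha,u)$, which is almost surely generic. Theorem~\ref{thm:count} gives $\Delta(\nu-\one_K)=2$. So at least one of the $2^m$ vertices has $\nu\ne\one_K$, and such a vertex is feasible with $\nu\ne1$. If $A\in\Ezerof$, then $\nu-\one_K$ takes only the values $0$ and $-1$. At least two vertices then have the value $-1$, so they are feasible and unsolvable.

\medskip
\noindent\textbf{Part 2: equality in (2).}
We use one of the signed cycles of \cite{Cao2026}. With indices modulo $m$, let $B\in\R^{m\times m}$ have $B_{i,i+1}=1$ for $i=1,2$, $B_{i,i+1}=-1$ for $3\le i\le m$, and all other entries zero. Then $\det B=-1$, and all proper nonempty principal minors vanish.

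Suppose a nonzero $z\ge0$ had $Bz<0$ on its support. The support would be closed under $i\mapsto i+1$, hence would contain $1$, whereas $(Bz)_1\ge0$. So $B\in\Ezero$. The same argument applies to $B^{-1}=B^T$, so $B\in\Ezerof$.

Take $A=B$, $\alpha=[m]$, and $p=0$. Then $q$ is uniform on $(-\varepsilon,\varepsilon)^m$. It is feasible exactly when $q_i\ge0$ for all $i\ge3$. A generic feasible $q$ lies in $C_\emptyset\cup C_{[m]}$ exactly when $q_1q_2>0$. Thus exactly two of the $2^m$ open orthants are feasible and unsolvable.

\medskip
\noindent\textbf{Part 3: equality in (1).}
With the same $B$, take
\begin{equation}\label{eq:boxmatrix}
  A=\begin{pmatrix}B&I\\-I&0\end{pmatrix},\qquad \alpha=[m],\qquad p=\sum_{j>m}e_j .
\end{equation}
This matrix is semimonotone. To see this, let $(y,\mu)\ge0$ be nonzero. If $y=0$, the second block of $A(y,\mu)$ vanishes. If $y\ne0$, some $i$ has $y_i>0$ and $(By+\mu)_i\ge0$, because $B\in\Ezero$.

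A vector $q=(a,h)$ is feasible exactly when $h\ge0$. For $h>0$, $\LCP(q,A)$ is the box problem for $B$ and $a$ on $0\le y\le h$. By Lemma~\ref{lem:box} and closedness of the set of solvable vectors, $A\in\Qzero$.

For generic feasible $q$, all solutions are strictly complementary and isolated, hence regular. Each has $\beta(y)=\emptyset$, with sign $+1$, or $\beta(y)=[m]$, with sign $-1$. There is one solution of the second kind if $q\in C_\alpha$, and none otherwise. Lemma~\ref{lem:box} now gives
\begin{equation}\label{eq:onethree}
  \nu(q)=1+2\cdot\one_{C_\alpha}(q).
\end{equation}
Finally, $C_\alpha$ fills exactly a fraction $2^{-m}$ of the parallelepiped.
\end{proof}

\section{Lexicographic Extensions and Oriented Matroids}\label{sec:om}

The translations and boxes used above are not available in an oriented matroid. We replace them by a flag of flats and a determinant identity.

Let $\OM$ have rank $n$ on $S\cup T$, where $S=\{s_1,\dots,s_n\}$ is a basis and $T=\{t_1,\dots,t_n\}$. In the realizable case, $s_i$ and $t_i$ are the columns $e_i$ and $-A_{\bullet i}$. Normalize the chirotope by $\chi(s_1,\dots,s_n)=1$. For $\beta\subseteq[n]$, let $B_\beta=(b_1,\dots,b_n)$ have $b_i=t_i$ for $i\in\beta$ and $b_i=s_i$ otherwise. Put
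\[
  \delta(\beta)=(-1)^{|\beta|}\chi(B_\beta).
\]
A rank-preserving extension of $\OM$ by an element $q$ is \emph{feasible} if it has a signed circuit that is negative at $q$ and nonnegative elsewhere. Such a circuit is a \emph{solution} if its support contains no pair $\{s_i,t_i\}$. We call $\OM$
\begin{itemize}
  \item $\Pzero$ if $\delta(\beta)\ge0$ for all $\beta$;
  \item \emph{semimonotone} if every vector $X$ of $\OM$ that is nonnegative and nonzero on $T$ has $X(t_i)>0$ and $X(s_i)\ge0$ for some $i$;
  \item \emph{fully semimonotone} if, whenever $\delta(\beta)\ne0$, it is semimonotone after $s_i$ and $t_i$ are exchanged for all $i\in\beta$;
  \item $\Qzero$ if every feasible extension has a solution.
\end{itemize}

We use the following standard facts from \cite[Chapters~3 and~7]{BLSWZ1999}.
\begin{itemize}
  \item \emph{Composition and elimination.} If $X,X'$ are vectors, so is $X\circ X'$, which equals $X$ on $\supp X$ and $X'$ elsewhere. If they have opposite signs at $e$, some vector vanishes at $e$ and agrees with $X\circ X'$ wherever they do not have opposite signs. The same holds for covectors.
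  \item \emph{Farkas alternative.} Each element is in the support of a nonnegative circuit or of a nonnegative cocircuit, but not both.
  \item \emph{Lexicographic extensions} (Las Vergnas). For an ordered basis $(f_1,\dots,f_n)$ and signs $\sigma_k$, there is a rank-preserving extension $q=[f_1^{\sigma_1},\dots,f_n^{\sigma_n}]$. In it, each cocircuit $Y$ of $\OM$ extends by $Y(q)=\sigma_kY(f_k)$, where $k$ is least with $Y(f_k)\ne0$. This $q$ is \emph{generic}, that is, it lies on no hyperplane of $\OM$.
\end{itemize}

For a basis $B$ and $b\in B$, let $Y_{B,b}$ be the cocircuit that vanishes on $B\setminus b$ and is positive at $b$. Replacing $b$ by $e$ multiplies $\chi(B)$ by $Y_{B,b}(e)$. For $e\notin B$, this factor is also the sign at $b$ of the fundamental circuit of $e$, taken negative at $e$. Consequently,
\begin{equation}\label{eq:flat}
  \text{if $b\in B'\subseteq B$ and $e\in\cl B'$, then $Y_{B,b}(e)$ depends only on $B'$, $b$, and $e$.}
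\end{equation}
A basis $B$ \emph{covers} a generic $q$ if $Y_{B,b}(q)>0$ for all $b\in B$. The solutions for $q$ correspond to the bases $B_\beta$ that cover it, and $\nu(q)$ is their number. We write $\one_{C_\beta}(q)=1$ if $B_\beta$ is a basis covering $q$, and $\one_K(q)=1$ if $q$ is feasible. Both functions are zero otherwise.

Let $\delta(\alpha)\ne0$ and $\sigma\in\{\pm1\}^\alpha$. The \emph{test extension} $q_\sigma$ of $\alpha$ is the lexicographic extension that first lists the $s_j^{+}$ with $j\notin\alpha$ and then the $t_i^{\sigma_i}$ with $i\in\alpha$, each group in increasing order. The sum $\Delta$ is defined as before.

\begin{lemma}[Consequences of Semimonotonicity]\label{lem:omsemi}
Let $\OM$ be semimonotone.
\begin{enumerate}
  \item If $S$ covers a generic $q$, then no other basis $B_\beta$ covers $q$.
  \item For $\alpha\ne\emptyset$, no covector is zero on $S_{\bar\alpha}$, nonnegative on $S_\alpha$, and positive on $T_\alpha$.
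\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose $B_\beta$ also covers $q$. Eliminate $q$ between the solution for $B_\beta$ and the negative of the solution for $S$. The result is a vector of $\OM$ that is positive on $T_\beta$, zero on $T_{\bar\beta}$, and negative on $S_\beta$. Hence $\beta=\emptyset$.

(2) Suppose $Y$ is such a covector, with $\alpha$ minimal. A nonzero covector cannot vanish on the basis $S$, so minimality gives $Y>0$ on $S_\alpha$.

By semimonotonicity, the minor $\OM/S_{\bar\alpha}\setminus T_{\bar\alpha}$ has no vector that is negative on $S_\alpha$ and positive on $T_\alpha$. Apply the Farkas alternative to this minor with $S_\alpha$ reoriented. It yields a nonzero covector $Y'$ of $\OM$ that is zero on $S_{\bar\alpha}$, nonpositive on $S_\alpha$, and nonnegative on $T_\alpha$.

Consider the covectors that are zero on $S_{\bar\alpha}$, positive on $T_\alpha$, and not everywhere positive on $S_\alpha$. One of them is $Y'\circ Y$. Choose one, $Z$, with the fewest negative entries on $S_\alpha$. If $Z(s_i)<0$, then eliminating $s_i$ between $Z$ and $Y$ gives another with fewer negative entries. So $Z\ge0$ on $S_\alpha$. Its support in $S$ is a nonempty proper subset of $S_\alpha$, contrary to the minimality of $\alpha$.
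\end{proof}

\begin{lemma}[Cancellation for Test Extensions]\label{lem:omcancel}
Let $\OM$ be semimonotone, $\alpha\ne\emptyset$, and $\delta(\alpha)\ne0$. The conclusions of Lemmas~\ref{lem:cancel} and~\ref{lem:signed} hold for the test extensions of $\alpha$.
\end{lemma}

\begin{proof}
Renumber the pairs so that $\alpha=\{\ell+1,\dots,n\}$, and write $B_\alpha=(f_1,\dots,f_n)$. Then $q_\sigma=[f_1^{\sigma_1},\dots,f_n^{\sigma_n}]$, with $\sigma_k=1$ for $k\le\ell$. Put $F_k=\cl\{f_1,\dots,f_k\}$, and let the \emph{level} $\lambda(e)$ be the least $k$ with $e\in F_k$. Since $S$ and $B_\alpha$ are bases, $\lambda(s_i)$ and $\lambda(t_i)$ lie in $\alpha$ for every $i\in\alpha$.

For a cocircuit $Y$, the condition $Y(q_\sigma)>0$ involves a single sign $\sigma_k$. Any family of such conditions therefore defines either the empty set or a subcube of $\{\pm1\}^\alpha$. By the checkerboard coloring of the cube, the sum of $\prod_i\sigma_i$ over this set vanishes unless the set is a single point.

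\medskip
\noindent\textbf{Part 1: the feasible extensions.}
By the Farkas alternative, $q_\sigma$ is feasible exactly when $Y(q_\sigma)>0$ for every nonnegative cocircuit $Y$ of $\OM$. Suppose these conditions define a single point. Then for each $k\in\alpha$, some nonnegative cocircuit vanishes on $F_{k-1}$ and is positive at $t_k$. The composition of these cocircuits contradicts Lemma~\ref{lem:omsemi}(2). Hence $\Delta\one_K=0$.

\medskip
\noindent\textbf{Part 2: bases that cover exactly one test extension.}
Suppose that $B=B_\beta=(b_1,\dots,b_n)$ is a basis covering exactly one $q_\sigma$. We show that $\beta\subseteq\alpha$ and that the levels $\lambda(b_i)$, $i\in\alpha$, are distinct.

For each $k\in\alpha$ there is $g_k\in B$ such that $Y_{B,g_k}$ vanishes on $F_{k-1}$ but not at $f_k$. The $g_k$ are distinct. For $k\ge\ell$, it follows that
\[
  F_k\subseteq\cl\bigl(B\setminus\{g_{k+1},\dots,g_n\}\bigr).
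\]
Both flats have rank $k$, so they are equal. Thus $\lambda(g_k)=k$, and the other $\ell$ elements of $B$ form a basis $B'$ of $F_\ell$. No element with index in $\alpha$ lies in $F_\ell$, so $B'=\{b_1,\dots,b_\ell\}$. This proves the assertion about levels.

Now $B''=B'\cup S_\alpha$ is a complementary basis. We claim that it covers $q^+=[s_1^+,\dots,s_n^+]$. For $i\le\ell$, the cocircuits $Y_{B'',b_i}$ and $Y_{B,b_i}$ agree on $F_\ell$ by \eqref{eq:flat}, and they do not vanish on all of $s_1,\dots,s_\ell$. Hence
\[
  Y_{B'',b_i}(q^+)=Y_{B,b_i}(q_\sigma)>0 .
\]
For $i>\ell$, the cocircuit $Y_{B'',s_i}$ vanishes on $S\setminus s_i$, so it is also positive at $q^+$. This proves the claim. Since $S$ covers $q^+$, Lemma~\ref{lem:omsemi}(1) gives $B''=S$, that is, $\beta\subseteq\alpha$. In particular, $\Delta\one_{C_\beta}=0$ whenever $\beta\not\subseteq\alpha$.

\medskip
\noindent\textbf{Part 3: the signed sum.}
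Let $\beta\subseteq\alpha$ and $B_\beta=(b_1,\dots,b_n)$. With $e_k$ denoting the unit vectors of $\R^\alpha$, we claim that
\begin{equation}\label{eq:leveldet}
  \chi(B_\beta)\,\Delta\one_{C_\beta}=\chi(B_\alpha)\det\bigl(e_{\lambda(b_i)}\bigr)_{i\in\alpha}.
\end{equation}
If two of the levels coincide, both sides vanish by Part 2.

Otherwise, let $g_k$ be the element of $B_\beta$ of level $k$, for $1\le k\le n$. Then $\{g_1,\dots,g_k\}$ is a basis of $F_k$ for each $k$, so $B_\beta$ is a basis. The cocircuit $Y_{B_\beta,g_k}$ vanishes on $F_{k-1}$ and has a nonzero sign $\epsilon_k$ at $f_k$, with $\epsilon_k=1$ for $k\le\ell$. Thus $B_\beta$ covers $q_\sigma$ exactly when $\sigma_k=\epsilon_k$ for all $k\in\alpha$, and $\Delta\one_{C_\beta}=\prod_k\epsilon_k$. By \eqref{eq:flat},
\[
  \chi(g_1,\dots,g_{k-1},f_k,\dots,f_n)=\epsilon_k\,\chi(g_1,\dots,g_k,f_{k+1},\dots,f_n).
\]
Multiplying these relations gives $\prod_k\epsilon_k=\chi(B_\alpha)\chi(g_1,\dots,g_n)$. The determinant in \eqref{eq:leveldet} is the sign of the permutation that sorts $B_\beta$ by level, so \eqref{eq:leveldet} follows.

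Taking $\beta=\alpha$ gives $\Delta\one_{C_\alpha}=1$. Finally, multiply \eqref{eq:leveldet} by $(-1)^{|\beta|}$ and sum over $\beta\subseteq\alpha$. By multilinearity,
\[
  \sum_{\beta\subseteq\alpha}\delta(\beta)\,\Delta\one_{C_\beta}
  =\chi(B_\alpha)\det\bigl(e_{\lambda(s_i)}-e_{\lambda(t_i)}\bigr)_{i\in\alpha}=0,
\]
because the entries of each column sum to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:om}]
Part (1) follows from Lemma~\ref{lem:omcancel} by the computation in the proof of Theorem~\ref{thm:count}. For (2), suppose that $\alpha$ is minimal with $\delta(\alpha)=-1$. Then
\[
  2=\Delta\nu\equiv\Delta\one_K=0\pmod k,
\]
which is impossible for $k\ge3$.

If $\OM$ is fully semimonotone, Lemma~\ref{lem:omsemi}(1) applies with any complementary basis in place of $S$. So $\nu\le1$ for generic extensions. If $\OM$ is also $\Qzero$, every feasible test extension has $\nu=1$, and (2) applies.
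\end{proof}

\begin{remark}[Limits of the Hypotheses]
The modulus $k=2$ cannot be allowed in Corollary~\ref{cor:global}. The matrix \eqref{eq:boxmatrix} lies in $(\Ezero\cap\Qzero)\setminus\Pzero$, and by \eqref{eq:onethree} it has an odd number of solutions at every generic feasible vector; compare Murty's parity theorem \cite{Murty1972}. Semimonotonicity cannot be omitted either, since $A=-I_2$ has $\nu=4\equiv1\pmod3$ at every generic feasible vector.

The hypothesis of Theorem~\ref{thm:local} does not make the degree constant near $p$, and the conclusion does not extend to all cones through $p$. Take
\[
  A=\begin{pmatrix}0&1&0&0\\-1&0&0&0\\-1&0&0&1\\-1&0&1&0\end{pmatrix},\qquad p=(0,2,1,1)^T .
\]
For $q$ near $p$ with $q_1>0$, the only solution is $z=0$. For $q$ near $p$ with $q_1<0$, the only solution is $z=(q_2,\,-q_1,\,q_2-q_4,\,q_2-q_3)^T>0$. Since $\det A=-1$, the degree is $+1$ on one side of $q_1=0$ and $-1$ on the other.
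\end{remark}

\end{document}
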